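# How Many Snapshots Must Adaptive POD Optimization Keep?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive POD algorithm of Kartmann and Volkwein for unconstrained linear-quadratic parabolic control problems stores the state and adjoint trajectories of all its iterates. We determine how many may be deleted when POD spaces of maximal rank are used. Let $\beta$ be the control cost and $\sigma_1\ge\sigma_2\ge\dots$ the singular values of the control-to-observation operator. Keeping the trajectories of the last $m$ iterates gives convergence whenever $m\beta\ge\sigma_1^2$. This threshold is exact: for all values with $m\beta<\sigma_1^2$, we construct a time-varying, nonsymmetric problem and an initial guess for which every way of selecting trajectories from at most $m$ earlier iterates fails to converge. If further positive singular values are prescribed, the worst-case memory lies between $m_*$ and $2m_*-1$, where $m_*$ is the least $\ell$ with $\beta\sum_{i\le\ell}\sigma_i^{-2}\ge1$. A window that is too short can also cycle for a fully observed heat equation, if its first $m$ controls are prescribed.

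## 1 Introduction

This paper concerns the memory required by adaptive Galerkin model reduction for the optimal control problem (OCP)

$$\min\ J(y,u):=\int_0^T\tfrac12|C(t)y(t)-y_d(t)|_H^2+\tfrac\beta2|u(t)|_U^2\,dt\tag{1a}$$

subject to

$$\partial_ty+A(t)y=Bu\quad\text{in }(0,T),\qquad y(0)=y_0.\tag{1b}$$

We describe the results first and give the precise setting in Sections 1.1 and 2.

Kartmann and Volkwein [1] observed that reducing the state space of (1) also reduces the control space, with no further error. Their adaptive algorithm computes the full-order state and adjoint trajectories of the current control and adds them to a snapshot set. It then builds a reduced space by proper orthogonal decomposition (POD) and takes the reduced minimizer as the next control. Their convergence theorem [1, Theorem 14] requires all snapshots to be kept. Because this is expensive, they suggest in [1, Remark 15] that criteria for deleting old snapshots be developed. We ask what such criteria can achieve.

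Our first main result is an exact threshold. Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of the control-to-observation operator. With POD spaces of maximal rank, it suffices to keep the snapshots of the last $m$ iterates if

$$m\ \ge\ \sigma_1^2/\beta.\tag2$$

If (2) fails, there is a problem with these values of $\sigma_1$ and $\beta$ on which no criterion that uses at most $m$ iterates converges from a certain initial guess. The criterion may know the solution, treat states and adjoints separately, and restore deleted snapshots. So, in terms of the worst-case memory for given $\sigma_1$ and $\beta$, nothing improves on deleting the oldest pair. Condition (2) says precisely that the ratio of the upper and lower *a posteriori* bounds in [1, Corollary 6] is at most $m+1$.

Our second main result accounts for the decay of the singular values. With $1/0=\infty$, put

$$m_*:=\min\Big\{\ell\ge1:\ \beta\sum_{i=1}^{\ell}\sigma_i^{-2}\ge1\Big\}.\tag3$$

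The last $2m_*-1$ iterates always suffice. On the other hand, for any prescribed positive $\sigma_1,\dots,\sigma_{m_*}$ with $m_*\ge2$, there is a problem on which every selection from $m_*-1$ iterates fails.

Updating a POD basis from suboptimal controls goes back at least to Afanasiev and Hinze [2]; see [3] for background. Trust-region reduced basis methods [4, 5] enforce descent by acceptance tests, and basis functions can be removed within that framework [6]. The iteration of [1] accepts every step, so its convergence depends entirely on what the reduced space retains.

Our analysis views this iteration as a symmetric multisecant method [7] with unit steps. For unlimited memory and a fixed reference matrix, Scieur et al. [8] obtain rates of conjugate gradient type for such methods on quadratics. Here the model Hessian may change at every step outside the secant directions. This is closer to the variable preconditioning studied by Knyazev and Lashuk [9], who use exact line searches. Finite windows have been analyzed for Anderson acceleration of symmetric fixed-point iterations [10]. Kuruzov, Dorofeev and Gasnikov [11] determine the order of the window length needed to accelerate exact subspace minimization, and their lower bounds also use cyclic trajectories. The methods in [9, 11] descend by construction, so memory affects only their speed. We know of no earlier memory threshold for the convergence of adaptive POD.

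The results are as follows.

- A window of length $m$ converges under (2) (Theorem 2), and also if $m\ge2m_*-1$ (Theorem 3 and Corollary 4).
- For $m<m_*$ and prescribed positive leading singular values, the window can have a nonoptimal periodic orbit for a heat equation (Theorem 7).
- Under the same condition, there is a time-varying, nonsymmetric problem on which all criteria fail from a single initial guess (Theorem 9). Hence (2) is sharp (Corollary 10).

Section 2 introduces the algorithm. Section 3 proves convergence, and Section 4 contains the lower bounds.

### 1.1 Setting and notation

Let $U,V,H$ be real separable Hilbert spaces, with $V\subset H$ dense and compact. We use the assumptions of [1]:

**(A1)** $A\in L^\infty(0,T;\mathcal L(V,V'))$, and $\langle A(t)v,v\rangle\ge\eta_V|v|_V^2$ for some $\eta_V>0$.

**(A2)** $B\in\mathcal L(U,V')$, $C\in L^\infty(0,T;\mathcal L(H,H))$, $\beta>0$, $y_d\in L^2(0,T;H)$ and $y_0\in H$.

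Natural norms and inner products are written $|\cdot|$ and $\langle\cdot,\cdot\rangle$. The affine hull is denoted by $\operatorname{aff}$. A sequence converges *R-linearly* if its errors are bounded by a decaying geometric sequence.

| Symbol | Meaning |
|---|---|
| $y(u),\ p(u)$ | full-order state and adjoint, called the snapshots of $u$ |
| $K,\ K_W$ | full and reduced control-to-observation operators |
| $Q,\ Q_W$ | full and reduced Hessians |
| $\bar u,\ \bar u_W$ | full and reduced minimizers |
| $(\cdot,\cdot),\ \Vert\cdot\Vert$ | inner product and norm induced by $Q$ |
| $\mathcal W_S$ | POD space of maximal rank of a snapshot set $S$ |

## 2 Reduced-order models with limited memory

This section states the iteration and the interpolation property on which its analysis rests.

### 2.1 Full-order and reduced-order models

Let $W\subset V$ be a closed subspace, possibly of infinite dimension. The Galerkin state $y_W(u)\in L^2(0,T;W)\cap H^1(0,T;W')$ solves the equation in (1b) in $W'$. Its initial value is the $H$-orthogonal projection of $y_0$ onto the $H$-closure of $W$. The Galerkin adjoint $p_W(u)$ solves

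$$-\partial_tp+A'(t)p=C'(t)\big(C(t)y_W(u)-y_d\big)\quad\text{in }W',\qquad p(T)=0.$$

Both equations are uniquely solvable by the standard theory of coercive parabolic problems [12]. The reduced cost on $L^2(0,T;U)$ and its gradient have the form

$$\hat J_W(u)=\tfrac12|K_Wu-b_W|^2+\tfrac\beta2|u|^2,\qquad\nabla\hat J_W(u)=\beta u+B'p_W(u),$$

where $b_W=y_d-Cy_W(0)$ and $U'$ is identified with $U$. The minimizer $\bar u_W$ is unchanged by the control space reduction of [1, Lemma 3], so our results hold with or without that reduction.

For $W=V$ we omit the index. The operator $K$, denoted $C\mathcal S$ in [1], is compact by the Aubin–Lions lemma. Its singular values are $\sigma_1\ge\sigma_2\ge\dots$, continued by zeros if its rank is finite.

The energy estimate gives a constant $L$ with $|K_W|\le L$ and $|b_W|\le L$ for all $W$. Thus

$$\beta\,\mathrm{Id}\le Q_W:=\beta\,\mathrm{Id}+K_W^*K_W\le\kappa\beta\,\mathrm{Id},\qquad\kappa:=1+L^2/\beta.\tag4$$

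We set $(v,w):=\langle Qv,w\rangle$ and $\|v\|^2:=(v,v)$.

### 2.2 Adaptive POD with snapshot removal

For a finite set $S\subset L^2(0,T;V)$, the POD space of maximal rank is

$$\mathcal W_S=\{v\in V:\ \langle s(t),v\rangle_V=0\ \text{a.e. for all }s\in S\}^{\perp};\tag5$$

see [1, Theorem 9]. It is the smallest closed subspace $W$ with $S\subset L^2(0,T;W)$.

**Algorithm 1** (Adaptive POD with snapshot removal). Given $u_0$, repeat for $k=1,2,\dots$:

1. Compute $y(u_{k-1})$ and $p(u_{k-1})$.
2. Select a nonempty set $S_k\subset\{y(u_j),p(u_j):j<k\}$.
3. Set $V_k=\mathcal W_{S_k}$ and $u_k=\bar u_{V_k}$.

Selecting all snapshots gives the algorithm of [1], with its stopping test omitted. A run has *memory at most $m$* if each $S_k$ consists of snapshots of at most $m$ iterates. The *sliding window* of length $m$ selects both snapshots of each of the last $\min\{k,m\}$ iterates.

For convergence we need only the following property.

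**(W$_m$)** For every $k\ge m$, we have $u_k=\bar u_{V_k}$ for a closed subspace $V_k\subset V$ with $y(u_j),p(u_j)\in L^2(0,T;V_k)$ for $k-m\le j<k$.

This allows arbitrary $u_0,\dots,u_{m-1}$ and arbitrary additional basis functions. We write $K_k,Q_k,b_k$ for the quantities belonging to $V_k$, and $e_k:=u_k-\bar u$. The next lemma extends the interpolation argument of [1, Lemma 13].

**Lemma 1** (Secant relations). *Assume (W$_m$). For $k\ge m$ and $v,v'\in\operatorname{aff}\{u_{k-m},\dots,u_{k-1}\}$,*

$$Q(v-\bar u)=Q_k(v-u_k),\qquad Qe_k=(Q-Q_k)(u_k-v),\tag6$$

$$(e_k,v-v')=0,\qquad(e_k,u_k-v)=|K(u_k-v)|^2-|K_k(u_k-v)|^2.\tag7$$

*Proof.* Let $k-m\le j<k$. The state $y(u_j)$ lies in $V_k$ almost everywhere and is continuous in $H$. Hence $y_0$ lies in the $H$-closure of $V_k$. Restricting the test functions to $V_k$ and using uniqueness gives $y_{V_k}(u_j)=y(u_j)$, and then $p_{V_k}(u_j)=p(u_j)$.

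The two gradients therefore agree at $u_j$. Being affine, they agree at $v$. This is the first identity in (6), and the second is a rearrangement of it. It follows that $(Q-Q_k)(v-v')=0$. Since $Q-Q_k$ is self-adjoint, testing the second identity with $v-v'$ and with $u_k-v$ gives (7). ∎

## 3 Convergence analysis

The cost need not decrease along the iterates. We use two other quantities that do decrease.

### 3.1 A condition on the largest singular value

**Theorem 2** (Convergence under (2)). *Assume (A1), (A2), (W$_m$) and $m\beta\ge\sigma_1^2$. Then $u_k\to\bar u$. If $m\beta>\sigma_1^2$, the convergence is R-linear.*

*Proof.* Define

$$\Sigma_{k,r}:=\sum_{j=0}^{r-1}e_{k-j},\qquad\Phi_k:=\frac1m\sum_{r=1}^m\|\Sigma_{k,r}\|^2\quad(k\ge m-1).$$

For $k\ge m$, let $a_k:=\Sigma_{k-1,m}/m$ and $s_k:=e_k-a_k$. Thus $s_k=u_k-v$, where $v$ is the mean of the window. By (7), the number $g_k:=(e_k,e_j)$ is the same for all $k-m\le j<k$. Hence, for $1\le r\le m$,

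$$\|\Sigma_{k,r}\|^2=\|\Sigma_{k-1,r-1}\|^2+\|e_k\|^2+2(r-1)g_k.$$

Summing over $r$ and using $(e_k,a_k)=g_k$, we get

$$\Phi_{k-1}-\Phi_k=m\|a_k\|^2-\|e_k\|^2-(m-1)g_k=m\|s_k\|^2-(m+1)(e_k,s_k).$$

The second identity in (7) turns this into

$$\Phi_{k-1}-\Phi_k=\big(m\beta|s_k|^2-|Ks_k|^2\big)+(m+1)|K_ks_k|^2.\tag8$$

Both terms are nonnegative. So $\Phi_k$ is nonincreasing, and $\|e_k\|^2\le m\Phi_k$ is bounded.

Suppose first that $m\beta>\sigma_1^2$. By (4) and (6), $\|e_k\|$ is at most a fixed multiple of $|s_k|$. Thus $\Phi_{k-1}-\Phi_k\ge\gamma\|e_k\|^2$ for some $\gamma>0$. For $k\ge2m-1$,

$$\Phi_k\le m\sum_{j=0}^{m-1}\|e_{k-j}\|^2\le\frac m\gamma(\Phi_{k-m}-\Phi_k),$$

which gives geometric decay.

Now suppose that $m\beta=\sigma_1^2$. Both terms in (8) tend to zero. As $m\beta\,\mathrm{Id}-K^*K$ is bounded and nonnegative, we obtain

$$K_ks_k\to0,\qquad K^*Ks_k-m\beta s_k\to0.$$

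Therefore $Qs_k=(m+1)\beta s_k+o(1)$, while (6) gives $Qe_k=m\beta s_k+o(1)$. Consequently,

$$\Sigma_{k,m+1}=(m+1)e_k-ms_k\to0.\tag9$$

The reduced optimality condition reads $\beta u_k=-K_k^*(K_ku_k-b_k)$, and $K_ku_k-b_k$ is bounded. Hence $\langle u_k,s_k\rangle\to0$. By (9),

$$|e_k|^2+\langle\bar u,e_k\rangle=\langle u_k,e_k\rangle\to0.$$

Adding this relation for $m+1$ consecutive indices and using (9) again gives $\sum_{j=0}^m|e_{k-j}|^2\to0$. ∎

The algorithm of [1] satisfies (W$_m$) for every $m$. It therefore converges R-linearly, whether or not its POD spaces exhaust $V$.

### 3.2 A condition on the leading singular values

**Theorem 3** (Convergence under spectral decay). *Assume (A1), (A2) and (W$_m$). If, for some $\ell\ge1$,*

$$\vartheta:=\prod_{i=1}^\ell\frac{\sigma_i^2}{\beta+\sigma_i^2}<\frac12\qquad\text{and}\qquad m\ge2\ell-1,$$

*then $u_k\to\bar u$ R-linearly.*

*Proof.* If $u_k=\bar u$ for some $k\ge m$, then (6) shows that all later iterates equal $\bar u$. We exclude this case. Group the iterates into blocks and put

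$$\mathcal A_n:=\operatorname{aff}\{u_{n\ell},\dots,u_{(n+1)\ell-1}\},\qquad\rho_n:=\min_{v\in\mathcal A_n}\|v-\bar u\|^2.$$

Fix $n$ with $(n+1)\ell\ge m$, and set $k=(n+1)\ell-1$. We show that $\rho_{n+1}$ is smaller than $\rho_n$ by a fixed factor.

*Step 1: orthogonal steps.* For $0\le j\le\ell$, let $\mathcal M_j:=\operatorname{aff}\{u_{n\ell},\dots,u_{k+j}\}$. Let $D_j$ be its space of directions, and let $w_j$ be the point of $\mathcal M_j$ nearest to $\bar u$ in $\|\cdot\|$. Since $m\ge2\ell-1$, Lemma 1 applies at index $k+j$ to all points of $\mathcal M_{j-1}$, for $1\le j\le\ell$.

Put $s_j:=u_{k+j}-w_{j-1}\in D_j$. Both $e_{k+j}$ and $w_{j-1}-\bar u$ are $Q$-orthogonal to $D_{j-1}$, and hence so is $s_j$. By (6),

$$Q(\bar u-w_{j-1})=Q_{k+j}s_j.\tag{10}$$

In particular $s_j\ne0$, since otherwise $u_{k+j}=w_{j-1}=\bar u$. It follows that

$$w_j=w_{j-1}+\alpha_js_j,\qquad\alpha_j=\frac{\langle Q_{k+j}s_j,s_j\rangle}{\|s_j\|^2}\in[\kappa^{-1},\kappa].$$

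Moreover, (4) and (10) give

$$\rho_n=\langle Q^{-1}Q_{k+1}s_1,Q_{k+1}s_1\rangle\le\kappa\alpha_1\|s_1\|^2\le\kappa^2\|w_1-w_0\|^2.\tag{11}$$

*Step 2: a determinant bound.* Let $t_j:=1-\alpha_j$ and $\pi_j:=t_1\cdots t_j$, with $\pi_0=1$. For every $\delta\in D_{j-1}$, (7) yields

$$t_j\|s_j\|^2=(e_{k+j},s_j-\delta)\le|K(s_j-\delta)|^2.$$

Thus $t_j\|s_j\|^2$ is at most the squared distance from $Ks_j$ to the span of $Ks_1,\dots,Ks_{j-1}$. The product of these squared distances is the Gram determinant. If all $t_j$ are positive, we conclude that

$$\pi_\ell\le\frac{\det[\langle Ks_i,Ks_j\rangle]_{i,j\le\ell}}{\det[(s_i,s_j)]_{i,j\le\ell}}=\prod_{i=1}^\ell\frac{\tilde\sigma_i^2}{\beta+\tilde\sigma_i^2}\le\vartheta.$$

Here $\tilde\sigma_i$ are the singular values of $K$ restricted to $\operatorname{span}\{s_1,\dots,s_\ell\}$, and $\tilde\sigma_i\le\sigma_i$ by the max–min principle. If instead some $t_j$ is nonpositive, then $\pi_j\le0$ at the first such index.

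In either case there is a first index $q\le\ell$ with $\pi_q\le\vartheta$. For $j<q$ we have $0<t_j<1$, and $t_q\ge1-\kappa$. Hence $1-\kappa\le\pi_q\le\vartheta$, and

$$\Big|\frac{\pi_q}{1-\pi_q}\Big|\le\zeta:=\max\Big\{\frac{\vartheta}{1-\vartheta},\,1-\frac1\kappa\Big\}<1.$$

*Step 3: eliminating the old block.* Iterating $w_j=t_jw_{j-1}+(1-t_j)u_{k+j}$ gives

$$w_q=\pi_qw_0+(1-\pi_q)v\qquad\text{with }v\in\operatorname{aff}\{u_{k+1},\dots,u_{k+q}\}\subset\mathcal A_{n+1}\cap\mathcal M_q.$$

Thus $\|v-w_q\|\le\zeta\|w_0-w_q\|$. Applying Pythagoras' theorem twice in $\mathcal M_q$, we find

$$\rho_{n+1}\le\|w_q-\bar u\|^2+\|v-w_q\|^2\le\rho_n-(1-\zeta^2)\|w_0-w_q\|^2.$$

The steps are $Q$-orthogonal, so $\|w_0-w_q\|\ge\|w_0-w_1\|$. By (11),

$$\rho_{n+1}\le\big(1-(1-\zeta^2)\kappa^{-2}\big)\rho_n.$$

Finally, (6) with $v=w_0$ gives $e_{k+j}=(\mathrm{Id}-Q_{k+j}^{-1}Q)(w_0-\bar u)$ for $1\le j\le\ell$. By (4), all errors in block $n+1$ are at most a fixed multiple of $\sqrt{\rho_n}$. ∎

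**Corollary 4.** *Under (A1), (A2) and (W$_m$) with $m\ge2m_*-1$, we have $u_k\to\bar u$.*

*Proof.* If $m_*=1$, use Theorem 2. Otherwise take $\ell=m_*$ in Theorem 3. Then either $\vartheta=0$, or

$$\vartheta^{-1}=\prod_{i\le\ell}(1+\beta\sigma_i^{-2})>1+\beta\sum_{i\le\ell}\sigma_i^{-2}\ge2.\qquad∎$$

For example, if $\sigma_i\asymp i^{-\alpha}$ with $\alpha>0$, then $m_*\asymp\beta^{-1/(1+2\alpha)}$ as $\beta\to0$. This is much less than the memory of order $\beta^{-1}$ in (2).

## 4 Lower bounds on the memory

Throughout this section we fix $m\ge1$, $\beta>0$ and numbers satisfying

$$\sigma_1\ge\dots\ge\sigma_{m+1}>0,\qquad\tau:=\beta\sum_{i=1}^m\sigma_i^{-2}<1.\tag{12}$$

The second condition means $m<m_*$. We construct problems whose $m+1$ largest singular values are these numbers.

In the proofs we take $\beta=1$. This loses no generality. Replacing $(C,y_d,1)$ by $(\sqrt\beta\,C,\sqrt\beta\,y_d,\beta)$ multiplies the singular values by $\sqrt\beta$ and leaves all POD spaces and minimizers unchanged. We write $\mathcal I:=\{0,\dots,m\}$.

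### 4.1 A matrix model

Let $\mathsf K\in\mathbb R^{(m+2)\times(m+1)}$ be $\operatorname{diag}(\sigma_1,\dots,\sigma_{m+1})$ with a zero row appended. We find $m+1$ controls, each of which is the reduced minimizer for the snapshots of the other $m$.

**Lemma 5.** *Assume (12) with $\beta=1$. There are $\mathsf y\in\mathbb R^{m+2}$ and, for $j\in\mathcal I$, vectors $\mathsf u_j\in\mathbb R^{m+1}$ and $\mathsf d_j\in\mathbb R^{m+2}\setminus\{0\}$ with the following properties. Here $\mathsf z_j:=\mathsf K\mathsf u_j-\mathsf y$, and $\mathsf P_j$ is the orthogonal projection onto $\mathsf d_j^\perp$.*

*a) $\mathsf d_j^\top\mathsf K\mathsf u_i=\mathsf d_j^\top\mathsf z_i=|\mathsf d_j|^2\delta_{ij}$. In particular, each of the families $(\mathsf u_i)$ and $(\mathsf z_i)$ is linearly independent.*

*b) $\operatorname{span}\{\mathsf K\mathsf u_i,\mathsf z_i:i\ne j\}=\mathsf d_j^\perp$.*

*c) $\mathsf u_j$ minimizes $|\mathsf P_j\mathsf K\mathsf u-\mathsf y|^2+|\mathsf u|^2$.*

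*d) $\mathsf u_j$ does not minimize $|\mathsf K\mathsf u-\mathsf y|^2+|\mathsf u|^2$, and $\mathsf K^\top\mathsf z_j\ne0$.*

*Proof.* We use the classical fact that a quadratic form of trace zero vanishes on each vector of some orthonormal basis. Indeed, it vanishes at some unit vector, and its restriction to the orthogonal complement again has trace zero.

Let $\Lambda=\operatorname{diag}(\sigma_1^{-2},\dots,\sigma_m^{-2})$, and apply this fact to $\operatorname{diag}(-\tau,\Lambda)$. We obtain an orthonormal basis $(a_j,\xi_j)\in\mathbb R\times\mathbb R^m$ with $\xi_j^\top\Lambda\xi_j=\tau a_j^2$. As $\Lambda$ is positive definite, $a_j\ne0$. The vectors $x_j:=\xi_j/a_j$ satisfy

$$x_i^\top x_j=-1\quad(i\ne j),\qquad x_j^\top\Lambda x_j=\tau.$$

Put

$$\theta_i:=\frac{\sigma_i^2}{1+\sigma_i^2},\qquad\mu:=\sqrt{\frac{1-\tau}2},\qquad\gamma:=\frac1{\theta_{m+1}\mu}-\mu>0,$$

and define

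$$\mathsf d_j:=\big(\theta_1^{-1/2}x_{j,1},\dots,\theta_m^{-1/2}x_{j,m},\mu,\mu\big)^\top,\qquad\mathsf y:=(0,\dots,0,\gamma,-\gamma)^\top,$$

$$\mathsf u_j:=(\mathrm{Id}+\mathsf K^\top\mathsf K)^{-1}\mathsf K^\top(\mathsf y+\mathsf d_j).$$

Then $\mathsf K\mathsf u_i=\operatorname{diag}(\theta_1,\dots,\theta_{m+1},0)(\mathsf y+\mathsf d_i)$. Since $\theta_i^{-1}=1+\sigma_i^{-2}$, we get

$$\mathsf d_j^\top\mathsf y=0,\qquad\mathsf d_j^\top\mathsf K\mathsf u_i=x_j^\top x_i+1,\qquad|\mathsf d_j|^2=|x_j|^2+\tau+2\mu^2=|x_j|^2+1.$$

This proves a). The span in b) lies in $\mathsf d_j^\perp$. It contains $\mathsf y$ and the vectors $\mathsf K\mathsf u_i$, $i\ne j$. These $m+1$ vectors are independent by a), because $\mathsf y\ne0$ is orthogonal to every $\mathsf d_i$. This proves b).

By the definition of $\mathsf u_j$,

$$\mathsf u_j+\mathsf K^\top\mathsf z_j=\mathsf K^\top\mathsf d_j\ne0,$$

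so $\mathsf u_j$ is not the full minimizer. By a), $\mathsf P_j\mathsf z_j=\mathsf z_j-\mathsf d_j$. Hence $\mathsf u_j+\mathsf K^\top\mathsf P_j\mathsf z_j=0$, which is the normal equation for c). Finally, the first $m$ entries of $\mathsf K^\top\mathsf z_j$ are $\sigma_i\theta_i^{1/2}x_{j,i}$, and $x_j\ne0$. ∎

To introduce time we use the following lemma, which is proved in Appendix A.

**Lemma 6.** *Let $\mathcal G:L^2(0,T)\to H^1(0,T)$ be bounded and linear, and suppose that $f\mapsto(\mathcal Gf)(T)$ is not the zero functional. There is $c\in L^\infty(0,T)$ such that the compact operator $\mathcal Tf:=c\,\mathcal Gf$ on $L^2(0,T)$ has norm one and second singular value at most $\sigma_{m+1}/\sigma_1$. If $\sigma_1=\sigma_{m+1}$, then $c$ can be chosen constant.*

Given such a $\mathcal T$, choose unit functions $\psi,\chi$ with $\mathcal T\psi=\chi$ and $\mathcal T^*\chi=\psi$. The singular values of $\mathcal T\otimes\mathsf K$ are the products of those of its factors, so the $m+1$ largest are $\sigma_1,\dots,\sigma_{m+1}$. For every matrix $\tilde{\mathsf K}$ of the same size as $\mathsf K$, the normal equations show that

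$$\operatorname*{argmin}_u\big\{|(\mathcal T\otimes\tilde{\mathsf K})u-\chi\mathsf y|^2+|u|^2\big\}=\psi\,\operatorname*{argmin}_{\mathsf u}\big\{|\tilde{\mathsf K}\mathsf u-\mathsf y|^2+|\mathsf u|^2\big\}.\tag{13}$$

### 4.2 A periodic orbit for the heat equation

Let $\Omega=(0,1)^2$, $H=L^2(\Omega)$, $V=H^1(\Omega)$ and $y_0=0$. Let $A=-\Delta+1$ with Neumann boundary conditions.

**Theorem 7** (Cycling of a short window). *Assume (12). There are $B:\mathbb R^{m+1}\to H$, an observation $C(t)=c(t)\,\mathrm{Id}$, a target $y_d$ and nonoptimal controls $u^{(0)},\dots,u^{(m)}$ such that:*

*a) the $m+1$ largest singular values of $K$ are $\sigma_1,\dots,\sigma_{m+1}$;*

*b) the sliding window of length $m$, continued from $u_j=u^{(j)}$ for $0\le j<m$, gives $u_k=u^{(k\bmod(m+1))}$ for all $k$.*

*If $\sigma_1=\sigma_{m+1}$, then $c$ can be chosen constant.*

*Proof.* The number $5^{m+1}$ has $4(m+2)$ representations as a sum of two squares of integers. Hence the eigenvalue $\lambda=1+5^{m+1}\pi^2$ of $A$ has multiplicity at least $m+2$. Identify $\mathbb R^{m+2}$ isometrically with a subspace of this eigenspace in $H$.

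Let $\mathcal Gf$ be the solution of $\dot x+\lambda x=f$, $x(0)=0$, and apply Lemma 6. Set $B=\mathsf K$, $y_d=\chi\mathsf y$ and $u^{(i)}=\psi\mathsf u_i$. Then $K=\mathcal T\otimes\mathsf K$, which gives a). The controls $u^{(i)}$ are nonoptimal by Lemma 5 d) and (13). Their snapshots are

$$y(u^{(i)})=(\mathcal G\psi)\,\mathsf K\mathsf u_i,\qquad p(u^{(i)})=(\mathcal T^*\chi)\,\mathsf z_i=\psi\,\mathsf z_i.$$

By Lemma 5 b), the snapshots with $i\ne j$ have the POD space $W=\mathsf d_j^\perp\subset\mathbb R^{m+2}$. For this space, $K_W=\mathcal T\otimes\mathsf P_j\mathsf K$. Lemma 5 c) and (13) give $\bar u_W=u^{(j)}$, and b) follows by induction. ∎

### 4.3 Failure of every removal criterion

Theorem 7 concerns one rule and a prescribed initial window. To treat all rules from a single initial guess, we must control the reduced model for every subset of the $m+1$ controls. We do so by factoring $\mathsf K$ through coordinates that are visible only to prescribed subsets.

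**Lemma 8.** *In the setting of Lemma 5, there are matrices $\mathsf B\in\mathbb R^{N\times(m+1)}$ and $\mathsf C\in\mathbb R^{(m+2)\times N}$ with $\mathsf C\mathsf B=\mathsf K$ and $|\mathsf B|\le1$, and nonempty sets $M_1,\dots,M_N\subset\mathcal I$, such that:*

*a) $(\mathsf B\mathsf u_i)_\nu\ne0\iff i\in M_\nu\iff(\mathsf C^\top\mathsf z_i)_\nu\ne0$;*

*b) if $\emptyset\ne I\subsetneq\mathcal I$ and $\Pi_I$ is the coordinate projection onto $\{\nu:M_\nu\cap I\ne\emptyset\}$, then*

$$\mathsf C\,\Pi_I\mathsf B=\mathsf P_j\mathsf K,\qquad j=\min(\mathcal I\setminus I).$$

*Proof.* We use inclusion–exclusion. Let $\mathsf F_j:=(\mathrm{Id}-\mathsf P_j)\mathsf K$. By Lemma 5 a), $\mathsf F_j\mathsf u_i=0$ and $\mathsf F_j^\top\mathsf z_i=0$ for $i\ne j$. For $\emptyset\ne M\subsetneq\mathcal I$, set

$$\mathsf E_M:=(-1)^{|M|-1}\mathsf F_{\max M}.$$

Define $\mathsf E_{\mathcal I}$ by requiring $\sum_{M\ne\emptyset}\mathsf E_M=\mathsf K$. For $\emptyset\ne I'\subsetneq\mathcal I$, grouping the sets by their largest element gives

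$$\sum_{\emptyset\ne M\subset I'}\mathsf E_M=\sum_{j\in I'}\mathsf F_j\sum_{M'\subset\{i\in I':\,i<j\}}(-1)^{|M'|}=\mathsf F_{\min I'}.\tag{14}$$

The rows of $\mathsf E_M$ lie in $X_M:=\{\mathsf u_i:i\notin M\}^\perp$, and its columns lie in $Z_M:=\{\mathsf z_i:i\notin M\}^\perp$. By linear independence, no $\mathsf u_i$ with $i\in M$ is orthogonal to $X_M$. The vectors $\mathsf b\in X_M$ with $\mathsf b^\top\mathsf u_i\ne0$ for all $i\in M$ therefore form the complement of finitely many proper subspaces. This set contains a basis of $X_M$. The same argument applies to $Z_M$ and the $\mathsf z_i$.

Expand $\mathsf E_M$ in these two bases and omit the zero terms. This writes $\mathsf E_M$ as a sum of matrices $\mathsf c\,\mathsf b^\top$ for which $\mathsf b^\top\mathsf u_i$ and $\mathsf c^\top\mathsf z_i$ are nonzero exactly when $i\in M$. Enumerate all terms for all $M$ as $\mathsf c_\nu\mathsf b_\nu^\top$, and let $M_\nu$ be the corresponding set.

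Take the $\mathsf b_\nu^\top$ as rows of $\mathsf B$ and the $\mathsf c_\nu$ as columns of $\mathsf C$. Rescale the two matrices reciprocally so that $|\mathsf B|\le1$. Then $\mathsf C\mathsf B=\mathsf K$ and a) holds. The projection $\Pi_I$ removes exactly the terms with $M_\nu\subset\mathcal I\setminus I$, so b) follows from (14). ∎

**Theorem 9** (No criterion works below $m_*$). *Assume (12). There is a problem satisfying (A1) and (A2), with finite-dimensional $U$ and $V=H$, and there are nonoptimal controls $u^{(0)},\dots,u^{(m)}$, such that:*

*a) the $m+1$ largest singular values of $K$ are $\sigma_1,\dots,\sigma_{m+1}$;*

*b) every run of Algorithm 1 with $u_0=u^{(0)}$ and memory at most $m$ stays in $\{u^{(0)},\dots,u^{(m)}\}$;*

*c) the run from $u^{(0)}$ that keeps all snapshots reaches $u_{m+1}=\bar u$.*

*Proof.* We give every coordinate its own frequency in time, so that the POD spaces become coordinate subspaces.

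*Step 1: the problem.* Put $n=m+1$. The vectors $\mathsf u_i$ and $\mathsf K^\top\mathsf z_i$ are nonzero. After a generic orthogonal change of coordinates in $\mathbb R^n$, none of their entries vanishes. This change preserves the singular values of $\mathsf K$ and the conclusions of Lemmas 5 and 8.

Let $\mathcal Rf$ be the solution of $\dot x+x=f$, $x(0)=0$, and let $\mathcal R^*$ be the $L^2$-adjoint. Apply Lemma 6 with $\mathcal G=\mathcal R^2$.

Regard $U=\mathbb C^n$ and $V=H=\mathbb C^n\times\mathbb C^N$ as real Hilbert spaces. Identify $\mathbb R^{m+2}$ isometrically with a subspace of $H$. For $\omega>0$, to be chosen below, let

$$\mathsf D=\operatorname{diag}(1,\dots,n+N),\qquad R(t)=e^{\mathrm i\omega t\mathsf D},$$

and let $R_1(t)$ be the upper $n\times n$ block of $R(t)$. With $A_0(\xi,\eta):=(\xi,\eta-\mathsf B\xi)$, define $A$, $B$ and $C$ by

$$A(t)=R(t)A_0R(t)^{-1}-\mathrm i\omega\mathsf D,\qquad Bu=(u,0),\qquad C(t)R(t)(\xi,\eta)=c(t)\,\mathsf C\operatorname{Re}\eta.$$

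Set $y_0=0$ and $y_d=\chi\mathsf y$. Since $R(t)$ is unitary, $\mathrm i\omega\mathsf D$ is skew-adjoint and $|\mathsf B|\le1$, (A1) holds with $\eta_V=\frac12$. Assumption (A2) is clear.

The substitution $y=R(\xi,\eta)$, $u=R_1\tilde u$ turns the state equation into

$$\dot\xi+\xi=\tilde u,\qquad\dot\eta+\eta=\mathsf B\xi.\tag{15}$$

Hence $Ku=(\mathcal T\otimes\mathsf K)\operatorname{Re}\tilde u$. As $|u|=|\tilde u|$, this proves a). The imaginary part of $\tilde u$ is penalized but not observed, so it vanishes at the minimizer. By (13) and Lemma 5 d), the controls $u^{(i)}:=R_1\psi\mathsf u_i$ are nonoptimal.

*Step 2: the POD spaces.* Solving (15) and its adjoint gives

$$y(u^{(i)})=R\big((\mathcal R\psi)\,\mathsf u_i,\ (\mathcal R^2\psi)\,\mathsf B\mathsf u_i\big),\qquad p(u^{(i)})=R\big(\psi\,\mathsf K^\top\mathsf z_i,\ \mathcal R^*(c\chi)\,\mathsf C^\top\mathsf z_i\big).$$

The four scalar time profiles are real, nonzero and independent of $\omega$. So the $r$-th component of either snapshot $s$ has the form $a_rf_r(t)e^{\mathrm ir\omega t}$, where $a_r\in\mathbb R$ and $f_r$ is one of these profiles. For $v\in V$,

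$$\langle s(t),v\rangle=\sum_{r=1}^{n+N}a_rf_r(t)\big(\operatorname{Re}v_r\cos r\omega t+\operatorname{Im}v_r\sin r\omega t\big).$$

By the Riemann–Lebesgue lemma, the Gram matrix of the functions $f_r\cos r\omega t$ and $f_r\sin r\omega t$ tends to a positive diagonal matrix as $\omega\to\infty$. Fix $\omega$ so that these functions are linearly independent, both for the states and for the adjoints. Then $\langle s(\cdot),v\rangle$ vanishes if and only if $v_r=0$ whenever $a_r\ne0$.

By (5) and Lemma 8 a), each of the two snapshots of $u^{(i)}$ has the POD space $\mathbb C^n\times\Pi_{\{i\}}\mathbb C^N$. Suppose that $S$ consists of one or both snapshots of $u^{(i)}$ for each $i\in I$. Then

$$\mathcal W_S=W_I:=\mathbb C^n\times\Pi_I\mathbb C^N,$$

where $\Pi_{\mathcal I}=\mathrm{Id}$.

*Step 3: the iteration.* The orthogonal projection onto $W_I$ commutes with $R(t)$ and $\mathsf D$. The Galerkin model on $W_I$ is therefore (15) with $\Pi_I\mathsf B$ in place of $\mathsf B$, so

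$$K_{W_I}u=(\mathcal T\otimes\mathsf C\,\Pi_I\mathsf B)\operatorname{Re}\tilde u.$$

For $1\le|I|\le m$, Lemma 8 b), Lemma 5 c) and (13) give

$$\bar u_{W_I}=u^{(\min(\mathcal I\setminus I))}.$$

Statement b) follows by induction. If all snapshots are kept, then $u_k=u^{(k)}$ for $k\le m$, and $V_{m+1}=W_{\mathcal I}=V$. This proves c). ∎

In b) the gradient takes only finitely many values, all nonzero. The stopping test of [1] is therefore never met for small tolerances.

**Corollary 10** (Exact memory threshold). *Let $\beta,\sigma>0$ and $m\ge1$. Consider all problems satisfying (A1) and (A2) with control cost $\beta$ and $|K|\le\sigma$. The following are equivalent:*

1. *$m\beta\ge\sigma^2$.*
2. *The sliding window of length $m$ converges to $\bar u$ for every such problem and every $u_0$.*
3. *For every such problem and every $u_0$, some run of Algorithm 1 with memory at most $m$ converges to $\bar u$.*

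*Proof.* Theorem 2 gives 1 ⇒ 2, and 2 ⇒ 3 is immediate. If 1 fails, Theorem 9 with $\sigma_1=\dots=\sigma_{m+1}=\sigma$ contradicts 3. ∎

In the same way, Corollary 4 and Theorem 9 with $m=m_*-1$ place the worst-case memory between $m_*$ and $2m_*-1$ when positive values $\sigma_1,\dots,\sigma_{m_*}$ are prescribed. For $m_*=1$ the lower bound is trivial.

**Remark 11** (Truncated POD). Only finitely many snapshot sets occur in Theorems 7 and 9. An energy criterion with a sufficiently small tolerance selects the maximal rank for each of them. Both examples therefore persist for all sufficiently small POD tolerances.

**Remark 12** (Combining snapshots). The lower bounds concern the selection of snapshots. They can be avoided by adding a line search and combining snapshots, which gives steepest descent with a variable preconditioner as in [9].

Set $w_0=u_0$. Compute $u_k$ from the POD space of $y(w_{k-1})$ and $p(w_{k-1})$, and let $w_k$ minimize $\hat J$ on $\operatorname{aff}\{w_{k-1},u_k\}$. The step length is determined by the gradients at these two points. The snapshots of $w_k$ are the corresponding affine combinations of their snapshots, so no additional full-order solve is needed. The computation (11) gives

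$$\|w_k-\bar u\|^2\le(1-\kappa^{-2})\|w_{k-1}-\bar u\|^2.$$

Thus one combined pair of snapshots suffices for every $\beta>0$.

## 5 Conclusion

For POD spaces of maximal rank and given $\sigma_1,\beta>0$, the adaptive algorithm of [1] must in the worst case retain snapshots from exactly $\lceil\sigma_1^2/\beta\rceil$ iterates, and a sliding window attains this number. When further positive singular values are prescribed, (3) determines the worst-case memory within a factor of two. We have not closed that factor. It also remains open whether the lower bound against all criteria holds for time-invariant self-adjoint $A$, where we have shown only that a short sliding window can cycle from a prescribed initial window.

## References

[1] M. Kartmann, S. Volkwein. Optimality-based control space reduction for high-dimensional control spaces. arXiv:2510.14479, 2025.

[2] K. Afanasiev, M. Hinze. Adaptive control of a wake flow using proper orthogonal decomposition. *Lect. Notes Pure Appl. Math.* 216, 2001.

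[3] M. Gubisch, S. Volkwein. Proper orthogonal decomposition for linear-quadratic optimal control. In *Model Reduction and Approximation: Theory and Algorithms*, SIAM, 2017, 3–63.

[4] E. Qian, M. Grepl, K. Veroy, K. Willcox. A certified trust region reduced basis approach to PDE-constrained optimization. *SIAM J. Sci. Comput.* 39 (2017), S434–S460.

[5] T. Keil, L. Mechelli, M. Ohlberger, F. Schindler, S. Volkwein. A non-conforming dual approach for adaptive trust-region reduced basis approximation of PDE-constrained parameter optimization. *ESAIM Math. Model. Numer. Anal.* 55 (2021), 1239–1269.

[6] S. Banholzer, L. Mechelli, S. Volkwein. A trust region reduced basis Pascoletti–Serafini algorithm for multi-objective PDE-constrained parameter optimization. *Math. Comput. Appl.* 27 (2022), 39.

[7] R. B. Schnabel. Quasi-Newton methods using multiple secant equations. Technical report, University of Colorado Boulder, 1983.

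[8] D. Scieur, L. Liu, T. Pumir, N. Boumal. Generalization of quasi-Newton methods: application to robust symmetric multisecant updates. arXiv:2011.03358, 2020.

[9] A. V. Knyazev, I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM J. Matrix Anal. Appl.* 29 (2007), 1267–1280.

[10] C. Garner, G. Lerman, T. Zhang. Improved convergence factor of windowed Anderson acceleration for symmetric fixed-point iterations. arXiv:2311.02490, 2023.

[11] I. Kuruzov, I. Dorofeev, A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727, 2026.

[12] R. Dautray, J.-L. Lions. *Mathematical Analysis and Numerical Methods for Science and Technology*, Vol. 5, Chapter XVIII. Springer, 1992.

## Appendix A. Proof of Lemma 6

The operator $\mathcal G$ is nonzero, and it is compact on $L^2(0,T)$ because $H^1(0,T)$ embeds compactly. If $\sigma_1=\sigma_{m+1}$, take for $c$ the reciprocal of its norm on $L^2(0,T)$.

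In general, let $\varphi(f):=(\mathcal Gf)(T)$, let $\Gamma$ be the norm of $\mathcal G:L^2\to H^1$, and set $c_h:=h^{-1/2}\mathbf 1_{(T-h,T)}$ for $0<h<T$. For $t\in(T-h,T)$, the Cauchy–Schwarz inequality gives

$$|(\mathcal Gf)(t)-\varphi(f)|\le\Gamma\sqrt h\,|f|.$$

Since $|c_h|_{L^2}=1$, the operator $c_h\mathcal G$ lies within $\Gamma\sqrt h$ of the rank-one operator $f\mapsto\varphi(f)c_h$, whose norm is $|\varphi|>0$. The first singular value of $c_h\mathcal G$ is therefore at least $|\varphi|-\Gamma\sqrt h$, and the second is at most $\Gamma\sqrt h$. For small $h$, the ratio of the second to the first is at most $\sigma_{m+1}/\sigma_1$. Take $c=c_h/|c_h\mathcal G|$. ∎
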